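\documentclass[journal,onecolumn,10pt]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}

\newcommand{\x}{\boldsymbol{x}}
\newcommand{\y}{\boldsymbol{y}}
\newcommand{\z}{\boldsymbol{z}}
\newcommand{\w}{\boldsymbol{w}}
\newcommand{\e}{\boldsymbol{e}}
\newcommand{\g}{\boldsymbol{g}}
\newcommand{\bv}{\boldsymbol{v}}
\newcommand{\bn}{\boldsymbol{n}}
\newcommand{\bxi}{\boldsymbol{\xi}}
\newcommand{\blam}{\boldsymbol{\lambda}}
\newcommand{\wc}{\mathrm{wc}}
\newcommand{\prox}{\mathrm{prox}}

\begin{document}

\title{Sharp Convergence Rates for the Gradient-Based Primal-Dual Method of Multipliers over Centralised Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
The gradient-based primal-dual method of multipliers (GPDMM) minimises a sum of client functions over a server-client network, taking $K$ local gradient steps per communication round. For strongly convex functions with condition number $\kappa=L/\mu$, Zhang, Niwa and Kleijn proved linear convergence for stepsizes below $1/L$, with a factor that exceeds $1-1/\kappa$ for every $K$. We prove a new bound for all stepsizes below $2/L$, all penalty parameters and all $K$. On an explicit parameter region it is exactly the worst-case rate of GPDMM. We also determine the best rate $1-1/N$ that any stepsize and penalty can guarantee: for all $K$ and $\kappa$, the number $N$ is within $3/2$ of $\kappa/(4K)+\sqrt{\kappa^2/(16K^2)+\kappa/4}$. We then address two questions left open by the same authors. The version of GPDMM that transmits its last local iterate converges linearly for all $K$, all penalties and all stepsizes up to $1/L$, and on an explicit region we find its exact rate, which is strictly better for $K\geq2$. The accelerated version AGPDMM, with its recommended penalty, can cycle forever on a strongly convex problem with two clients in the plane.
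\end{abstract}

\section{Introduction}

In optimisation over a centralised network, a server coordinates a number of clients, each of which holds one term of the objective function. Communication usually costs more than computation, so the clients take several gradient steps between two exchanges with the server. A basic question about any such method is how many rounds a given number $K$ of local steps saves.

One family of methods comes from operator splitting. The primal-dual method of multipliers (PDMM) \cite{Zhang18} is an instance of Peaceman-Rachford splitting \cite{Sherson17}, and on a centralised network it coincides with FedSplit \cite{Pathak20,ZNK21}. If the client functions are $\mu$-strongly convex and $L$-smooth and the local subproblems are solved exactly, its optimally tuned worst-case rate is $(\sqrt\kappa-1)/(\sqrt\kappa+1)$, where $\kappa=L/\mu$ \cite{Giselsson17,Pathak20}. Zhang, Niwa and Kleijn \cite{ZNK21} replaced the exact solution by $K$ gradient steps, obtaining gradient-based PDMM (GPDMM) and accelerated GPDMM (AGPDMM). Their main result \cite[Theorem~1]{ZNK21} shows that, for stepsizes $\eta<1/L$, a squared error of GPDMM contracts in every round. The factor is at least $(1/\eta-\theta\mu)/(1/\eta-\theta\mu\phi)$ with $\theta,\phi\in(0,1)$. It therefore exceeds $1-1/\kappa$ however large $K$ is. The same paper leaves open the analysis of a last-iterate version of GPDMM, and that of AGPDMM for $K>1$. The last-iterate version is a special case of the later method Fed-PLT \cite{Bastianello24}, which is known to converge for suitably chosen parameters.

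A second family corrects the local gradients by control variates, following SCAFFOLD \cite{Karimireddy20}. ProxSkip \cite{Mishchenko22} needs $\mathcal{O}(\sqrt\kappa\log(1/\epsilon))$ rounds in expectation, using a random number of local steps. The primal-dual methods of \cite{Sadiev22,Grudzien23} reach the same order with a sufficiently large deterministic number of steps. Recently, upper and lower bounds that match up to constant factors were found for SCAFFOLD under Hessian similarity \cite{Tovmasyan26}, and exact worst-case rates were found for gradient tracking \cite{Tian26}. Thus the order $\sqrt\kappa$ is known for other algorithms. To our knowledge, no exact worst-case rate was known for inexact PDMM with several local steps, nor was the sharp trade-off between local steps and rounds.

This paper makes three contributions. Firstly, we replace the factor in \cite[Theorem~1]{ZNK21} by the larger of $1/(1+\eta\rho)$ and a root $\gamma$ of an explicit quadratic equation, where $\rho$ is the penalty parameter, and we double the stepsize range (Theorem~\ref{thm:main}). When $\eta\leq2/(L+\mu)$ and $\gamma$ is the larger number, $\gamma$ is the exact worst-case rate over all smooth strongly convex functions.

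Secondly, we find the best worst-case rate $1-1/N$ of GPDMM over all $\eta,\rho>0$, with an additive error of at most $3/2$ in $N$, uniformly in $K$ and $\kappa$ (Theorem~\ref{thm:tuning}). One formula describes the whole transition from a $K$-fold speed-up of gradient descent to the rate of exact PDMM.

Thirdly, we treat the two open versions. The last-iterate version converges for every $K$ and $\rho$ when $\eta\leq1/L$, and on an explicit region it is strictly faster than GPDMM (Theorem~\ref{thm:last}). On the other hand, AGPDMM has no convergence theorem of this generality (Theorem~\ref{thm:cycle}).

\section{Problem Description}

\noindent\textbf{Notation and standard facts}: Vectors are written in bold and $\|\cdot\|$ is the Euclidean norm. A function is $\ell$-smooth if its gradient is $\ell$-Lipschitz. We use three textbook facts \cite{Ryu16,Bauschke17}.
\begin{itemize}
\item[(F1)] If $f$ is $\mu$-strongly convex and $L$-smooth, then $\x\mapsto\x-\eta\nabla f(\x)$ is Lipschitz with constant $\max(1-\eta\mu,\eta L-1)$ for $\eta>0$.
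\item[(F2)] If $f$ is convex and $\ell$-smooth, then so is $\frac\ell2\|\cdot\|^2-f$, and
\[
f(\y)\geq f(\x)+\nabla f(\x)^T(\y-\x)+\tfrac{1}{2\ell}\|\nabla f(\y)-\nabla f(\x)\|^2 .
\]
\item[(F3)] If $\psi:\mathbb{R}^d\to\mathbb{R}$ is convex, its Moreau envelope $M_\psi(\x)=\min_{\y}[\psi(\y)+\frac12\|\y-\x\|^2]$ is convex and $1$-smooth, with gradient $\x-\prox_\psi(\x)$. Here $\prox_\psi(\x)=\y$ if and only if $\x-\y\in\partial\psi(\y)$.
\end{itemize}

\noindent\textbf{Problem settings}: A server and $m\geq2$ clients solve
\begin{align}
\min_{\x_s,\x_1,\ldots,\x_m\in\mathbb{R}^d}\ \sum_{i=1}^m f_i(\x_i)\quad\textrm{subject to}\quad \x_i=\x_s,\quad i=1,\ldots,m, \label{eq:problem}
\end{align}
where every $f_i$ is $\mu$-strongly convex and $L$-smooth, with $0<\mu<L$. No similarity between the clients is assumed. We write $\x^\star$ for the minimiser of $\sum_if_i$, so that $\sum_i\nabla f_i(\x^\star)=0$.

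\section{Inexact PDMM and its Error Recursion}

\subsection{Three versions of inexact PDMM}

Fix a stepsize $\eta>0$, a penalty $\rho>0$ and an integer $K\geq1$, and put
\[
p=\frac{\eta\rho}{1+\eta\rho}.
\]
At round $r\geq1$ the server holds an estimate $\x_s^r$ and dual variables $\blam_{s|i}^r$ that sum to zero. These are equivalent to the vectors $\z_i^r=\x_s^r-\blam_{s|i}^r/\rho$, whose mean is $\x_s^r$. After the dual variables are eliminated, the updates of \cite{ZNK21} read
\begin{align}
\textrm{clients:}\quad&\x_i^{r,k+1}=(1-p)\big(\x_i^{r,k}-\eta\nabla f_i(\x_i^{r,k})\big)+p\z_i^r\quad(0\leq k<K),\qquad \w_i^r=2\y_i^r-\z_i^r, \label{eq:client}\\
\textrm{server:}\quad&\x_s^{r+1}=\frac1m\sum_{i=1}^m\w_i^r,\qquad \z_i^{r+1}=2\x_s^{r+1}-\w_i^r. \label{eq:server}
\end{align}
The versions differ in the starting point $\x_i^{r,0}$ and in the local output $\y_i^r$:
\begin{center}
\renewcommand{\arraystretch}{1.4}
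\begin{tabular}{|l|c|c|}
\hline
Method & $\x_i^{r,0}$ & $\y_i^r$\\ \hline
GPDMM \cite[Alg.~1]{ZNK21} & $\x_i^{r-1,K}$ & $\frac1K\sum_{k=1}^K\x_i^{r,k}$\\ \hline
Last-iterate GPDMM \cite[Remark~1]{ZNK21} & $\x_i^{r-1,K}$ & $\x_i^{r,K}$\\ \hline
AGPDMM \cite[Alg.~2]{ZNK21} & $\x_s^r$ & $\x_i^{r,K}$\\ \hline
\end{tabular}
\end{center}
The standard initialisation is $\x_i^{0,K}=\z_i^1=\x_s^1$, and the penalty recommended in \cite{ZNK21} is $\rho=1/(K\eta)$.

\subsection{Errors and the worst-case rate}

Let $\z_i^\star=\x^\star+\nabla f_i(\x^\star)/\rho$, and mark errors by hats: $\hat\x_i^{r,k}=\x_i^{r,k}-\x^\star$, $\hat\y_i^r=\y_i^r-\x^\star$, $\hat\z_i^r=\z_i^r-\z_i^\star$ and $\hat\w_i^r=2\hat\y_i^r-\hat\z_i^r$. Then (\ref{eq:client})-(\ref{eq:server}) become
\begin{align}
\hat\x_i^{r,k+1}&=(1-p)\Big(\hat\x_i^{r,k}-\eta\big[\nabla f_i(\x_i^{r,k})-\nabla f_i(\x^\star)\big]\Big)+p\hat\z_i^r, \label{eq:err_client}\\
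\hat\z_i^{r+1}&=\frac2m\sum_{j=1}^m\hat\w_j^r-\hat\w_i^r. \label{eq:err_server}
\end{align}
As usual for Peaceman-Rachford splitting, (\ref{eq:err_server}) is an orthogonal reflection. Also, $\x_s^r-\x^\star$ is the mean of the $\hat\z_i^r$. Hence
\begin{align}
\sum_{i=1}^m\|\hat\z_i^{r+1}\|^2=\sum_{i=1}^m\|\hat\w_i^r\|^2,\qquad \|\x_s^r-\x^\star\|^2\leq\frac1m\sum_{i=1}^m\|\hat\z_i^r\|^2. \label{eq:isometry}
\end{align}
For fixed $m$ and $d$, the \emph{worst-case rate} of GPDMM is
\[
\beta_{\wc}=\sup\ \limsup_{r\to\infty}\Big(\sum_{i=1}^m\big[\|\hat\x_i^{r,0}\|^2+\|\hat\z_i^r\|^2\big]\Big)^{1/(2r)},
\]
where the supremum is over all problems (\ref{eq:problem}) and all initial states $\{\x_i^{0,K},\z_i^1\}$. We set $N(\eta,\rho)=1/(1-\beta_{\wc})$ if $\beta_{\wc}<1$, and $N(\eta,\rho)=\infty$ otherwise. When $N$ is large, it is about the number of rounds that reduce the error norm by the factor $\mathrm{e}$. The rate $\tilde\beta_{\wc}$ of last-iterate GPDMM is defined in the same way.

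\section{Convergence Analysis of GPDMM}

\noindent\textbf{A scalar reference trajectory}: Let $t\in(0,1]$. This parameter will be the contraction factor of one gradient step. Put
\begin{align}
u=(1-p)t,\qquad P=\frac{p}{1-u},\qquad a=u^K,\qquad \bar a=\frac1K\sum_{k=1}^Ku^k, \label{eq:params}
\end{align}
and let $\gamma(t)$ be the larger root of
\begin{align}
(\gamma-a)(\gamma+1-2P)=2P\bar a(1-\gamma). \label{eq:gamma}
\end{align}
The left side minus the right side is negative at $\gamma=a$ and equals $2(1-a)(1-P)$ at $\gamma=1$. Since $P<1$ for $t<1$ and $P=1$ for $t=1$, the function $\gamma(t)$ is continuous, $\gamma(1)=1$, and $a<\gamma(t)<1$ for $t<1$. The first lemma describes a scalar run of one round whose state shrinks exactly by $\gamma(t)$.

\begin{lemma}\label{lem:scalar}
Let $0<t<1$ and $\gamma=\gamma(t)$. There are numbers $X_0>X_1>\cdots>X_K>0$ such that
\begin{align}
X_k=uX_{k-1}+p\quad(1\leq k\leq K),\qquad X_K=\gamma X_0,\qquad \frac2K\sum_{k=1}^KX_k=1+\gamma. \label{eq:X}
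\end{align}
Moreover,
\begin{align}
H(t)\leq\frac{1}{1-\gamma}\leq H(t)+1,\qquad\textrm{where}\quad H(t)=\frac{\eta\rho/2+t/K}{1-t}. \label{eq:H}
\end{align}
\end{lemma}
\begin{proof}
The computation is in Appendix~\ref{app:scalar}.
\end{proof}

\noindent\textbf{An inequality for one round at one client}: The next lemma is the central step. It shows that no sequence of $t$-contractive steps, linear or not, does worse than the scalar run, provided that $\gamma(t)\geq1-p$.

\begin{lemma}\label{lem:round}
Let $0<t<1$ and suppose that $\gamma=\gamma(t)\geq1-p$. Let $\z,\x^0,\ldots,\x^K\in\mathbb{R}^d$ satisfy
\begin{align}
\|\x^k-p\z\|\leq u\|\x^{k-1}\|,\qquad k=1,\ldots,K. \label{eq:ball}
\end{align}
Put $\w=\frac2K\sum_{k=1}^K\x^k-\z$ and $c=2u/(Kp)=2t/(K\eta\rho)$. Then
\begin{align}
c\|\x^K\|^2+\|\w\|^2\leq\gamma^2\big(c\|\x^0\|^2+\|\z\|^2\big). \label{eq:round}
\end{align}
\end{lemma}
\begin{proof}
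The argument is given in Appendix~\ref{app:round}. It divides $\x^k$ by $X_k$, in the manner of the classical ground-state (Doob) transform.
\end{proof}

\noindent\textbf{Lower bounds from quadratic functions}: The following bounds hold for all $\eta,\rho>0$. The first one says that local gradient steps never improve on the worst-case rate of exact Peaceman-Rachford splitting with the same penalty \cite{Giselsson17}.

\begin{lemma}\label{lem:lower}
For $q\in\{\mu,L\}$,
\begin{align}
\beta_{\wc}\geq\frac{|q-\rho|}{q+\rho},\qquad \beta_{\wc}\geq\left|\frac{1-\eta q}{1+\eta\rho}\right|^K. \label{eq:lower}
\end{align}
If $\eta\mu<1$, then $\beta_{\wc}\geq\gamma(1-\eta\mu)$. If $K=1$ and $\eta\geq2/L$, then $\beta_{\wc}\geq1$.
\end{lemma}
\begin{proof}
The examples are analysed in Appendix~\ref{app:lower}.
\end{proof}

\noindent\textbf{Linear convergence results}: We now state the main theorem. Its Lyapunov function is built from the same two error terms as that of \cite[Theorem~1]{ZNK21}, with different weights.

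\begin{theorem}\label{thm:main}
Let $K\geq1$, $\rho>0$ and $0<\eta<2/L$. Put $t=\max(1-\eta\mu,\eta L-1)\in(0,1)$ and
\[
\beta=\max\Big(\gamma(t),\ \frac{1}{1+\eta\rho}\Big)<1 .
\]
Let $t'$ be the smallest number in $[t,1)$ with $\gamma(t')=\beta$, and for the iterates of GPDMM define
\[
Q^r=\sum_{i=1}^m\Big[\frac{2t'}{K\eta\rho}\|\x_i^{r-1,K}-\x^\star\|^2+\|\z_i^r-\z_i^\star\|^2\Big].
\]
Then, for all $r\geq1$,
\begin{align}
Q^{r+1}\leq\beta^2Q^r,\qquad \|\x_s^{r}-\x^\star\|^2\leq\beta^{2(r-1)}Q^1/m. \label{eq:linear}
\end{align}
If $\eta\leq2/(L+\mu)$, so that $t=1-\eta\mu$, then the following also hold.
\begin{itemize}
\item[(a)] If $\gamma(t)\geq1/(1+\eta\rho)$, the rate is exact: $\beta_{\wc}=\gamma(t)$.
\item[(b)] In all cases, with $H=H(t)=\frac{\rho}{2\mu}+\frac{1-\eta\mu}{K\eta\mu}$,
\begin{align}
\max\Big(H,\ \frac12+\frac{L}{2\rho}\Big)\leq N(\eta,\rho)\leq1+\max\Big(H,\ \frac{1}{\eta\rho}\Big). \label{eq:two_sided}
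\end{align}
\end{itemize}
\end{theorem}
\begin{proof}
The number $t'$ exists because $\gamma$ is continuous and $\gamma(t)\leq\beta<1=\gamma(1)$. By (\ref{eq:err_client}) and (F1), the errors of each client in round $r$ satisfy (\ref{eq:ball}) with $u=(1-p)t'$. Since $\gamma(t')=\beta\geq1-p$, Lemma~\ref{lem:round} applies with parameter $t'$. Summing (\ref{eq:round}) over the clients and using (\ref{eq:isometry}) gives (\ref{eq:linear}), and hence $\beta_{\wc}\leq\beta$. For $t=1-\eta\mu$, Lemma~\ref{lem:lower} gives $\beta_{\wc}\geq\gamma(t)$ and $\beta_{\wc}\geq(L-\rho)/(L+\rho)$. This proves (a), and together with (\ref{eq:H}) it proves (b).
\end{proof}

\begin{remark}
By (\ref{eq:H}), the condition in (a) holds if $H\geq1+1/(\eta\rho)$. For the recommended penalty $\rho=1/(K\eta)$ this reads $2\eta\mu(K^2+K+1)\leq3$. With that penalty, the rate is therefore exact for every stepsize covered by \cite[Theorem~1]{ZNK21} and every $K$ with $K^2+K+1\leq3\kappa/2$. For $\eta=2/(L+\mu)$ and arbitrary $K$ and $\rho$, the two sides of (\ref{eq:two_sided}) agree up to a factor $1+1/\kappa$ and an additive $1$. The last statement of Lemma~\ref{lem:lower} shows that the range $\eta<2/L$ cannot be enlarged in a theorem that covers all $K$.
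\end{remark}

\noindent\textbf{Optimal parameter selection}: The bounds are tight enough to settle the tuning problem for every number of local steps.

\begin{theorem}\label{thm:tuning}
For $K\geq1$ and $\kappa=L/\mu>1$, let
\[
N^\star=\frac{\kappa}{4K}+\sqrt{\frac{\kappa^2}{16K^2}+\frac\kappa4}.
\]
Then
\[
N^\star-\frac32\leq\inf_{\eta,\rho>0}N(\eta,\rho)\leq N^\star+\frac32 .
\]
For $\eta=2/(L+\mu)$ and $\rho=(L+\mu)/(2N^\star)$, the factor in (\ref{eq:linear}) satisfies $1/(1-\beta)\leq N^\star+3/2$.
\end{theorem}
\begin{proof}
Both bounds are derived in Appendix~\ref{app:tuning}.
\end{proof}

Since $N^\star\leq\kappa/(2K)+\sqrt\kappa/2$, tuned GPDMM reduces $\sqrt{Q^r}$ by a factor $\epsilon\in(0,1)$ within $\lceil\frac12(\kappa/K+\sqrt\kappa+3)\ln(1/\epsilon)\rceil$ rounds. For $K\ll\sqrt\kappa$ we have $N^\star\sim\kappa/(2K)$, so one round is worth $K$ steps of optimally tuned gradient descent on $\sum_if_i$. For $K\gg\sqrt\kappa$ we have $N^\star\sim\sqrt\kappa/2$, as for exact PDMM. In between, $K=\lceil\sqrt\kappa\rceil$ gives $N^\star\leq0.81\sqrt\kappa$. On the same scale, the bound of \cite{Mishchenko22} for ProxSkip, with $\sqrt\kappa$ expected local steps, is $2\sqrt\kappa$. The triple momentum method \cite{VanScoy18}, run at the server with one gradient per client and round, has the value $\sqrt\kappa$.

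\section{Convergence Analysis of Last-Iterate GPDMM and AGPDMM}

\subsection{Last-iterate GPDMM}

Let $\tilde\gamma(t)$ be the larger root of (\ref{eq:gamma}) with $\bar a$ replaced by $a$. As before, $\tilde\gamma$ is continuous, $\tilde\gamma(1)=1$, and $a<\tilde\gamma(t)<1$ for $t<1$.

\begin{theorem}\label{thm:last}
Let $K\geq1$, $\rho>0$, $0<\eta\leq1/L$ and $t=1-\eta\mu$. Put
\[
\tilde\beta=\max\Big(\tilde\gamma(t),\ \frac{1}{\sqrt{1+\eta\rho}}\Big)<1.
\]
There is $\tilde c>0$, depending only on $K,\eta,\rho,\mu$, such that for last-iterate GPDMM the quantity $\tilde Q^r=\sum_i[\tilde c\|\hat\x_i^{r,0}\|^2+\|\hat\z_i^r\|^2]$ satisfies $\tilde Q^{r+1}\leq\tilde\beta^2\tilde Q^r$. If $\tilde\gamma(t)^2\geq1/(1+\eta\rho)$, then $\tilde\beta_{\wc}=\tilde\gamma(t)$, and if also $K\geq2$, then $\tilde\beta_{\wc}<\beta_{\wc}$.
\end{theorem}
\begin{proof}
The argument is given in Appendix~\ref{app:last}.
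\end{proof}

The last assertion proves, on the stated region, the expectation in \cite[Remark~1]{ZNK21} that the last iterate is a better output than the average.

\subsection{AGPDMM}

AGPDMM differs from last-iterate GPDMM only in restarting the clients from the server estimate. It was the fastest method in the experiments of \cite{ZNK21}, but the restart can destroy convergence.

\begin{theorem}\label{thm:cycle}
Let $K\geq200$, $\kappa\geq10K$, $\eta=1/L$ and $\rho=1/(K\eta)$. There are a problem (\ref{eq:problem}) with $m=d=2$ and $\x^\star=0$, and a vector $\bv\neq0$, such that AGPDMM started from $\x_s^1=\bv$ and $\blam_{s|i}^1=0$ produces $\x_s^r=(-1)^{r-1}\bv$ for all $r\geq1$.
\end{theorem}
\begin{proof}
The construction is in Appendix~\ref{app:cycle}.
\end{proof}

In the example, the two clients turn through a right angle in opposite directions. Their outputs cancel, and the server update then reverses the sign of the estimate. With the same functions and parameters, both versions of GPDMM converge linearly by Theorems~\ref{thm:main} and \ref{thm:last}. Periodic orbits were used to disprove convergence of the heavy-ball method in \cite{Lessard16}, and the fact that gradient trajectories of convex functions can wind around the minimiser is known from \cite{Daniilidis10}.

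\section{Conclusions}

We determined the exact worst-case rate of GPDMM on an explicit parameter region, and its optimally tuned value of $N$ to within $3/2$ for every $K$ and $\kappa$. We also proved linear convergence of the last-iterate version, again with an exact rate on an explicit region, and showed that AGPDMM can cycle.

Some cases remain open. When $\gamma(t)<1/(1+\eta\rho)$ or $\eta>2/(L+\mu)$, we have bounds but not the exact rate, and the two sides of (\ref{eq:two_sided}) can be far apart when $\eta L$ is small. Theorem~\ref{thm:cycle} does not decide the behaviour of AGPDMM for $2\leq K<200$ or for much smaller stepsizes.

\appendices

\section{Proof for Lemma~\ref{lem:scalar}}\label{app:scalar}

\begin{proof}
Set $X_0=P(1-a)/(\gamma-a)$ and $X_k=P+u^k(X_0-P)$. Since $X_0-P=P(1-\gamma)/(\gamma-a)>0$, the sequence is positive and strictly decreasing. It satisfies $X_k=uX_{k-1}+p$ and $X_K=aX_0+P(1-a)=\gamma X_0$. By (\ref{eq:gamma}),
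\[
\bar X:=\frac1K\sum_{k=1}^KX_k=P+\frac{P\bar a(1-\gamma)}{\gamma-a}=\frac{1+\gamma}{2},
\]
which completes (\ref{eq:X}).

Averaging the recursion over $k$ gives $(1-u)\bar X=p+u(1-\gamma)X_0/K$. Subtract $p\bar X$ and use $1-\bar X=(1-\gamma)/2$ to obtain
\[
\frac{1}{1-\gamma}=\frac{1}{1-u-p}\Big(\frac p2\cdot\frac{1}{\bar X}+\frac uK\cdot\frac{X_0}{\bar X}\Big).
\]
Both $1/\bar X$ and $X_0/\bar X$ lie in $[1,1/\gamma]$, and $(p/2+u/K)/(1-u-p)=H(t)$. Hence $H(t)\leq1/(1-\gamma)\leq H(t)/\gamma$. The second inequality is equivalent to $1/(1-\gamma)\leq H(t)+1$.
\end{proof}

\section{Proof for Lemma~\ref{lem:round}}\label{app:round}

\begin{proof}
Take $X_0,\ldots,X_K$ from Lemma~\ref{lem:scalar}, and put $\bxi_k=\x^k/X_k$ and $\e_k=\bxi_k-\z$. For $1\leq k\leq K$ write $k'=K+1-k$ and $S_k=X_k+X_{k'}$. Note that $X_k-p=uX_{k-1}>0$. All sums below run over $k=1,\ldots,K$.

\emph{Step 1: a telescoping sum.} Expanding both sides verifies the identity
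\[
\|X_k\bxi_k-p\z\|^2=(X_k-p)\big(X_k\|\bxi_k\|^2-p\|\z\|^2\big)+pX_k\|\e_k\|^2 .
\]
We square (\ref{eq:ball}) and divide by $X_k-p=uX_{k-1}$, which gives
\[
X_k\|\bxi_k\|^2-p\|\z\|^2+\frac{pX_k}{X_k-p}\|\e_k\|^2\leq uX_{k-1}\|\bxi_{k-1}\|^2 .
\]
Multiply this by $X_{k'}=uX_{K-k}+p$. With $T_k=uX_kX_{K-k}\|\bxi_k\|^2$, the result is
\[
T_k-T_{k-1}+pX_k\|\bxi_k\|^2-pX_{k'}\|\z\|^2+\frac{pX_kX_{k'}}{X_k-p}\|\e_k\|^2\leq0 .
\]
Because $X_K=\gamma X_0$, we have $T_K=u\|\x^K\|^2/\gamma$ and $T_0=u\gamma\|\x^0\|^2$. We sum over $k$, use $\sum X_{k'}=\sum X_k$ and $\|\bxi_k\|^2-\|\z\|^2=2\z^T\e_k+\|\e_k\|^2$, and multiply by $2\gamma/(Kp)$. This yields
\begin{align}
c\big(\|\x^K\|^2-\gamma^2\|\x^0\|^2\big)+2\gamma\z^T\e+\gamma D\leq0, \label{eq:telescoped}
\end{align}
where
\[
\e=\frac2K\sum X_k\e_k,\qquad D=\frac2K\sum X_k\frac{S_k-p}{X_k-p}\|\e_k\|^2 .
\]

\emph{Step 2: reduction to a scalar inequality.} By (\ref{eq:X}), $\w=\gamma\z+\e$, so $\|\w\|^2-\gamma^2\|\z\|^2=2\gamma\z^T\e+\|\e\|^2$. In view of (\ref{eq:telescoped}), it suffices to prove $\|\e\|^2\leq\gamma D$. The Cauchy-Schwarz inequality gives $\|\e\|^2\leq\Gamma D$, where
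\[
\Gamma=\frac2K\sum\frac{X_k(X_k-p)}{S_k-p}=\frac1K\sum\frac{X_k^2+X_{k'}^2-pS_k}{S_k-p}.
\]
The second expression comes from pairing $k$ with $k'$. It remains to show that $\Gamma\leq\gamma$.

\emph{Step 3: the scalar inequality.} All $X_k$ lie in $[\gamma X_0,X_0]$, so $X_k/X_{k'}\in[\gamma,1/\gamma]$. Hence $X_k^2+X_{k'}^2\leq\sigma S_k^2$, where $\sigma=(1+\gamma^2)/(1+\gamma)^2<1$. The function
\[
S\mapsto\frac{\sigma S^2-pS}{S-p}=\sigma S-(1-\sigma)p-\frac{(1-\sigma)p^2}{S-p}
\]
is concave for $S>p$, and the mean of the $S_k$ is $1+\gamma$. Jensen's inequality therefore gives
\[
\Gamma\leq\frac{1+\gamma^2-p(1+\gamma)}{1+\gamma-p}=\gamma+\frac{1-p-\gamma}{1+\gamma-p}\leq\gamma,
\]
where the last step uses the hypothesis $\gamma\geq1-p$.
\end{proof}

\section{Proof for Lemma~\ref{lem:lower}}\label{app:lower}

\begin{proof}
Take $f_i(\x)=\frac q2\|\x\|^2$ for all $i$. Define $u,P,a,\bar a$ by (\ref{eq:params}) with $t=1-\eta q$, which may now be zero or negative. Then $u<1$ and $P=\rho/(\rho+q)\in(0,1)$, and the local iterates are $\x_i^{r,k}=P\z_i^r+u^k(\x_i^{r,0}-P\z_i^r)$.

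The states in which all clients agree form an invariant subspace, on which $\z_i^{r+1}=\w_i^r$. The states that sum to zero over the clients form another, on which $\z_i^{r+1}=-\w_i^r$. The latter is nontrivial because $m\geq2$. On these subspaces one round acts on $(\x_i^{r,0},\z_i^r)$ by the matrices
\[
\boldsymbol{M}_\pm=\begin{pmatrix}a&P(1-a)\\ \pm2\bar a&\pm\big(2P(1-\bar a)-1\big)\end{pmatrix},
\]
with characteristic polynomials
\[
\chi_\pm(\zeta)=(\zeta-a)\big(\zeta\pm(1-2P)\big)\mp2P\bar a(1-\zeta).
\]
If $\chi_+$ or $\chi_-$ is nonpositive at a real point $\zeta_0$, it has a real root of modulus at least $|\zeta_0|$. Starting from a corresponding eigenvector then shows that $\beta_{\wc}\geq|\zeta_0|$.

One of the numbers $\chi_+(2P-1)=-4P(1-P)\bar a$ and $\chi_-(1-2P)=4P^2\bar a$ is nonpositive, which gives the first bound in (\ref{eq:lower}). The second follows from $\chi_+(a)=-\chi_-(a)$. For $q=\mu$ and $\eta\mu<1$, the number $\gamma(1-\eta\mu)$ is a root of $\chi_+$. Finally, for $K=1$ and $q=L$ we have $\chi_-(-1)=2(1+u-p)=2(1-p)(2-\eta L)$, which is nonpositive if $\eta\geq2/L$.
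\end{proof}

\section{Proof for Theorem~\ref{thm:tuning}}\label{app:tuning}

\begin{proof}
Put $b=\kappa/(2K)$. Then $N^\star$ is the positive root of $\pi(\zeta)=\zeta^2-b\zeta-\kappa/4$, and $N^\star\geq1/2$.

For the stated parameters, $1/(\eta\rho)=N^\star$ and
\[
H=\frac{\kappa+1}{4N^\star}+\frac{\kappa-1}{2K}=N^\star+\frac{1}{4N^\star}-\frac{1}{2K}\leq N^\star+\frac12 .
\]
By Theorem~\ref{thm:main} and (\ref{eq:H}), $N(\eta,\rho)\leq1/(1-\beta)\leq1+\max(H,N^\star)\leq N^\star+3/2$.

For the lower bound, take any $\eta,\rho>0$ with $N=N(\eta,\rho)<\infty$. The two inequalities in (\ref{eq:lower}) with $q=L$ give, respectively,
\begin{align}
\rho\geq\frac{L}{2N},\qquad \frac1\eta>\frac{L-\rho}{2}. \label{eq:constraints}
\end{align}
We also have
\[
N\geq\frac{\rho}{2\mu}+\frac{1/\eta-\mu}{K\mu}.
\]
If $\eta\mu<1$, this follows from $\beta_{\wc}\geq\gamma(1-\eta\mu)$ and (\ref{eq:H}). If $\eta\mu\geq1$, the last term is nonpositive, and the claim follows from $\beta_{\wc}\geq(\rho-\mu)/(\rho+\mu)$. Inserting the second and then the first inequality of (\ref{eq:constraints}), we find
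\[
N\geq\Big(1-\frac1K\Big)\frac{\rho}{2\mu}+b-\frac1K\geq\Big(1-\frac1K\Big)\frac{\kappa}{4N}+b-1 .
\]
Consequently $b\leq N+1$ and $\pi(N)\geq-N-b/2$. It follows that
\[
\pi\Big(N+\frac32\Big)=\pi(N)+3N+\frac94-\frac{3b}{2}\geq2N+\frac94-2b\geq\frac14,
\]
and therefore $N+3/2>N^\star$.
\end{proof}

\section{Proof for Theorem~\ref{thm:last}}\label{app:last}

\begin{proof}
By continuity, choose $t'\in[t,1)$ with $\tilde\gamma(t')=\tilde\beta$. In Steps 1 and 2, the numbers $u,P,a$ are given by (\ref{eq:params}) at $t'$, and we abbreviate
\[
\gamma=\tilde\beta,\qquad \nu=1-u,\qquad h=1-a,\qquad \tilde c=\frac{2a}{Ph}.
\]
Fix a client $i$ and a round $r$, and write $\x^k=\hat\x_i^{r,k}$, $\z=\hat\z_i^r$ and $\y=\x^K$. With $\mu'=(1-t')/\eta\leq\mu$, define
\[
F(\x)=\eta(1-p)\Big[f_i(\x^\star+\x)-f_i(\x^\star)-\nabla f_i(\x^\star)^T\x-\frac{\mu'}{2}\|\x\|^2\Big],\qquad \varphi(\x)=F(\x)+\frac\nu2\|\x\|^2-p\z^T\x .
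\]
The function $F$ is convex, with $F(0)=0$ and $\nabla F(0)=0$. It is $u$-smooth because $\eta(L-\mu')\leq t'$. The recursion (\ref{eq:err_client}) is $\x^{k+1}=\x^k-\bv_k$, where $\bv_k=\nabla\varphi(\x^k)$. We use it also to define $\x^{K+1}$.

\emph{Step 1: a potential for the local steps.} We use a strongly convex form of the gradient descent potential of Taylor and Bach \cite{Taylor19}. By (F2), $\omega=\frac12\|\cdot\|^2-\varphi$ is convex and $u$-smooth, and $\nabla\omega(\x^k)=\x^{k+1}$. The smoothness of $\omega$, the inequality in (F2) for $\omega$ at $(\x^k,\x^{k+1})$, and the $\nu$-strong convexity of $\varphi$ between $\x^k$ and $0$ give, in this order,
\begin{align}
\|\bv_{k+1}\|&\leq u\|\bv_k\|, \label{eq:gd1}\\
2\varphi(\x^{k+1})&\leq2\varphi(\x^k)-\|\bv_k\|^2-\|\bv_{k+1}\|^2/u, \label{eq:gd2}\\
\|\x^{k+1}\|^2&\leq u\|\x^k\|^2-2\varphi(\x^k)+\|\bv_k\|^2. \label{eq:gd3}
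\end{align}
Let $W_k=(u^{-k}-1)/\nu$, so that $W_{k+1}=W_k+u^{-k-1}=(W_k+1)/u$, and let
\[
E_k=2W_k\varphi(\x^k)+u^{-k}\|\x^k\|^2+W_k^2\|\bv_k\|^2 .
\]
Adding $W_{k+1}$ times (\ref{eq:gd2}) to $u^{-k-1}$ times (\ref{eq:gd3}), and then using (\ref{eq:gd1}), we get
\[
E_{k+1}-E_k\leq W_k(W_k+1)\big(\|\bv_{k+1}\|^2/u^2-\|\bv_k\|^2\big)\leq0 .
\]
Thus $E_K\leq E_0=\|\x^0\|^2$. Put $\g=\nabla F(\y)/\nu$. Then $\bv_K=\nu(\g+\y-P\z)$ and $\nu W_K=h/a$. By (F2), $2F(\y)\geq\nu^2\|\g\|^2/u$. Multiplying $E_K\leq E_0$ by $a/h$ now gives
\begin{align}
\frac ah\|\x^0\|^2\geq\frac\nu u\|\g\|^2+\Big(1+\frac1h\Big)\|\y\|^2-2P\y^T\z+\frac ha\|\g+\y-P\z\|^2. \label{eq:potential}
\end{align}

\emph{Step 2: one round.} Let $\theta=1/\gamma-1$ and $\e=P\big(\z-\frac{2}{1+\gamma}\y\big)$. The equation defining $\tilde\gamma(t')$ can be written as $(\gamma-a)(1+\gamma)=2P\gamma h$, that is, $2P/(1+\gamma)=1-a\theta/h$. Hence $P\z=(1-a\theta/h)\y+\e$, and (\ref{eq:potential}) becomes
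\[
\frac ah\|\x^0\|^2\geq\frac{a}{h\gamma^2}\|\y\|^2-\frac2\gamma\y^T\e+\frac\nu u\|\g\|^2+\frac ha\|\g-\e\|^2+2\theta\g^T\y .
\]
Convexity of $F$ gives $\g^T\y\geq0$, and $h/a=u^{-K}-1\geq\nu/u$. The last three terms therefore add up to at least $\nu\|\e\|^2/(2u)$. Multiplying by $2\gamma^2/P$ and using $\nu P=p$, we obtain
\[
\tilde c\big(\gamma^2\|\x^0\|^2-\|\y\|^2\big)\geq-\frac{4\gamma}{P}\y^T\e+\frac{\gamma^2p}{u}\cdot\frac{\|\e\|^2}{P^2}.
\]
On the other hand, the definition of $\e$ gives
\[
\|2\y-\z\|^2-\gamma^2\|\z\|^2=-\frac{4\gamma}{P}\y^T\e+(1-\gamma^2)\frac{\|\e\|^2}{P^2}.
\]
Since $\gamma^2\geq1-p\geq u$, we have $\gamma^2p/u\geq p\geq1-\gamma^2$. Therefore
\[
\tilde c\|\y\|^2+\|2\y-\z\|^2\leq\gamma^2\big(\tilde c\|\x^0\|^2+\|\z\|^2\big).
\]
Summing over the clients and using (\ref{eq:isometry}) proves $\tilde Q^{r+1}\leq\tilde\beta^2\tilde Q^r$.

\emph{Step 3: exactness and comparison.} Now evaluate (\ref{eq:params}) at $t=1-\eta\mu$. For $f_i=\frac\mu2\|\cdot\|^2$ and identical client states, one round is given by the matrix $\boldsymbol{M}_+$ of Appendix~\ref{app:lower} with $\bar a$ replaced by $a$. This matrix has the eigenvalue $\tilde\gamma(t)$. Hence $\tilde\gamma(t)\leq\tilde\beta_{\wc}\leq\tilde\beta$, with equality throughout if $\tilde\gamma(t)^2\geq1/(1+\eta\rho)$. For $K\geq2$ we have $a<\bar a$, so $\chi_+(\tilde\gamma(t))=2P(a-\bar a)(1-\tilde\gamma(t))<0$. This shows that $\tilde\gamma(t)<\gamma(t)\leq\beta_{\wc}$.
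\end{proof}

\section{Proof for Theorem~\ref{thm:cycle}}\label{app:cycle}

\begin{proof}
By scaling the functions, we may assume $L=\eta=1$. Then $\rho=1/K\leq1/200$ and $\mu\leq\mu_0:=\rho/10$. Put
\[
u=\frac{1-\mu_0}{1+\rho},\qquad P=\frac{p}{1-u}=\frac{10}{11}.
\]
Since $(1+\rho)^K\leq\mathrm{e}$ and $(1-\mu_0)^K\geq0.9$, we have $u^{-K}<3.1$.

\emph{Step 1: the function.} Let $\delta=\frac23\sqrt\rho$ and
\[
\bv=(-\delta,\,1),\qquad \y=(y_1,y_2)=\big(\tfrac32\sqrt\rho,\,\rho\big),\qquad \z=(z_1,z_2)=\bv+\y=\big(\tfrac56\sqrt\rho,\,1+\rho\big).
\]
Note that $\bv^T\y=0$ and $pz_2=\rho$. For $0\leq k\leq K$ define
\[
A_k=Pz_1+u^{k-K}(y_1-Pz_1)=\Big(\frac{25}{33}+\frac{49}{66}u^{k-K}\Big)\sqrt\rho .
\]
Then $A_{k+1}=uA_k+pz_1$, $A_K=y_1$ and $0<A_k\leq A_0\leq3.1\sqrt\rho$. Set
\[
B=\frac{1-\rho}{4},\qquad \ell=B+\rho,\qquad C=A_0(A_0+\delta),\qquad \bn=\bv-(A_0,B).
\]
We have $C\leq3.1\cdot3.8\,\rho\leq0.06<(1-\rho)^2/16$. For $\x=(x_1,x_2)$ define
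\[
\psi(\x)=\max\big(\ell|x_2|,\ |\bn^T\x|-C\big),\qquad f(\x)=\frac{\mu_0}{2}\|\x\|^2+(1-\mu_0)M_\psi(\x).
\]
By (F3), the even function $f$ is $\mu_0$-strongly convex and $1$-smooth, and the local step (\ref{eq:client}) for $f$ with input $\z$ is
\begin{align}
\x^{k+1}=u\,\prox_\psi(\x^k)+p\z. \label{eq:prox_step}
\end{align}

\emph{Step 2: the local trajectory.} At the point $(A_0,B)$,
\[
\bn^T(A_0,B)-C-\ell B=B(1-\rho-2B)-2C=\frac{(1-\rho)^2}{8}-2C>0 .
\]
The affine piece $\bn^T\x-C$ of $\psi$ is therefore active there. Hence $\bn\in\partial\psi(A_0,B)$, which means that $\prox_\psi(\bv)=(A_0,B)$.

At a point $(x_1,0)$ with $|x_1|\leq A_0$, we have $|\bn^T(x_1,0)|=(A_0+\delta)|x_1|\leq C$. The piece $\ell|x_2|$ is therefore active, and $\partial\psi(x_1,0)\supseteq\{0\}\times[-\ell,\ell]$. Hence $\prox_\psi(x_1,x_2)=(x_1,0)$ whenever $|x_1|\leq A_0$ and $|x_2|\leq\ell$.

Starting (\ref{eq:prox_step}) at $\x^0=\bv$, we thus obtain $\x^1=(A_1,uB+\rho)$ and then $\x^k=(A_k,\rho)$ for $2\leq k\leq K$. In particular, $\x^K=\y$.

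\emph{Step 3: the cycle.} Let $\boldsymbol{J}$ be the orthogonal reflection with $\boldsymbol{J}\bv=\bv$ and $\boldsymbol{J}\y=-\y$, and take
\[
f_1(\x)=f(\x)-\rho\y^T\x,\qquad f_2(\x)=f(\boldsymbol{J}\x)+\rho\y^T\x .
\]
Then $\x^\star=0$, $\z_1^\star=-\y$ and $\z_2^\star=\y$. The initialisation $\z_1^1=\z_2^1=\x_s^1=\bv$ gives $\hat\z_1^1=\bv+\y=\z$ and $\hat\z_2^1=\bv-\y=\boldsymbol{J}\z$. The linear terms cancel in (\ref{eq:err_client}), so client 1 follows the trajectory of Step 2 and client 2 follows its image under $\boldsymbol{J}$. Their outputs are $\y$ and $-\y$. Hence $\hat\w_1^1=\y-\bv$ and $\hat\w_2^1=-\y-\bv$, and (\ref{eq:err_server}) gives $\hat\z_i^2=-\hat\z_i^1$ and $\x_s^2=-\bv$. Because $f$ is even, the map from $\{\hat\z_i^r\}$ to $\{\hat\z_i^{r+1}\}$ is odd. The sign is therefore reversed in every round.
\end{proof}

\end{document}
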